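\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\G{\mathcal G}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\oy{\bar y}
\def\ow{\bar w}
\def\ph{\varphi}
\def\tto{\rightrightarrows}
\def\h{\hfill$\square$\medskip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sri}{sri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
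\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Near Convexity and Generalized Differentiation without Interior Points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Nam, Thieu, and Yen proved that the sum of two nearly convex set-valued mappings between Euclidean spaces is nearly convex and obeys the coderivative sum rule when the relative interiors of the domains meet. We extend this theorem to all Banach spaces under the Attouch--Brezis condition, without asking the graphs or the domains to be closed or to have relative interior points. The extension is stated for a class of sets that reduces to the nonempty nearly convex sets in finite dimensions. The class contains every set lying between a nonempty ideally convex set and its closure, as well as the domain and range of every maximally monotone operator on a reflexive space. When one mapping is locally polyhedral, a one-sided qualification condition suffices. For sets in Euclidean spaces, local polyhedrality is also necessary for this one-sided rule.\\[1ex]
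{\bf Key words.} Nearly convex set, ideally convex set, maximally monotone operator, Attouch--Brezis condition, Lipschitz-free space, normal cone, coderivative.\\[1ex]
{\bf AMS subject classifications.} 49J52, 49J53, 47H05, 46N10}

\section{Introduction}

A subset $\Omega$ of $\R^n$ is \emph{nearly convex} if $C\subset\Omega\subset\overline C$ for some convex set $C$. The notion goes back to the work of Minty~\cite{Minty} and Rockafellar~\cite{R1970} on maximally monotone operators, whose domains and ranges in $\R^n$ have this property without always being convex. Nearly convex sets were later studied in their own right in~\cite{bmw,mmw}, and nearly convex functions and optimization problems in~\cite{bkw,LM}.

Nam, Thieu, and Yen~\cite{NTY} built a calculus for set-valued mappings with nearly convex graphs. Their central result \cite[Theorems~4.2 and~5.2]{NTY} concerns two such mappings $F_1,F_2\colon\R^n\tto\R^p$ with
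\begin{equation}\label{oldQC}
\ri(\dom F_1)\cap\ri(\dom F_2)\neq\emptyset.
\end{equation}
It states that $F_1+F_2$ is nearly convex and that, whenever $\oy_i\in F_i(\ox)$,
\begin{equation}\label{sumrule}
D^*(F_1+F_2)(\ox,\oy_1+\oy_2)(y^*)=D^*F_1(\ox,\oy_1)(y^*)+D^*F_2(\ox,\oy_2)(y^*).
\end{equation}
The subsequent papers \cite{HNY,TY,TJQA} treat conjugates, optimality conditions, and approximate subgradients, again in finite dimensions. In locally convex spaces, Long, Mordukhovich, and Nam~\cite{LMN} studied generalized relative interiors of \emph{quasi-nearly convex} sets, for which $C$ has nonempty quasi-relative interior. Long, Mordukhovich, Nam, and White~\cite{LMNW} proved preservation results for \emph{int-nearly convex} sets, for which $C$ has nonempty interior. Their intersection theorem requires a common interior point. For convex data in Banach spaces, by contrast, the Attouch--Brezis condition makes interior points unnecessary, under closedness or weaker completeness assumptions; see \cite{AB,MNRT} and \cite[Section~2.8]{Z}. To our knowledge, no nearly convex counterpart has been available.

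There are two obstacles. If the definition of near convexity is carried over unchanged, both conclusions above fail under the Attouch--Brezis condition in every infinite-dimensional Banach space (Example~\ref{ex:fail}). That definition also loses the sets for which it was invented: the domain of a subdifferential on $\ell^2$ can be dense and contain no three collinear points (Example~\ref{ex:lines}).

In this paper, we overcome both obstacles with the class of \emph{m-nearly convex} sets, where ``m'' stands for monotone. In $\R^n$ these are exactly the nonempty nearly convex sets. Our main result (Theorems~\ref{thm:sum} and~\ref{thm:CSR}) says that if $F_1$ and $F_2$ are m-nearly convex mappings between Banach spaces and
\begin{equation}\label{QC}
\bigcup_{t>0}t\co(\dom F_1-\dom F_2)\ \text{ is a closed linear subspace},
\end{equation}
then $F_1+F_2$ is m-nearly convex and \eqref{sumrule} holds. In finite dimensions \eqref{QC} is equivalent to~\eqref{oldQC}. The result applies, in particular, whenever each graph lies between a nonempty ideally convex set and its closure, and the sum is then nearly convex in the original sense as well. We extend the chain rule, the normal cone intersection rule, and the formula for relative interiors of graphs from~\cite{NTY} in the same way. Finally, if $\gph F_2$ is locally polyhedral, it is enough that $\dom F_2$ meet $\ri(\dom F_1)$. This goes beyond~\cite{NTY} already in $\R^n$, where we also prove a converse for sets.

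The proofs rely on the calculus of strongly representable monotone operators due to Voisei and Z\u alinescu~\cite{VZ}. The main new step is Theorem~\ref{thm:rep}, which brings sets with an ideally convex core within the reach of that calculus. It combines the Lipschitz-free space and its barycenter map \cite{AE,GK} with the familiar idea of exact penalization by distance functions. The polyhedral refinement is modeled on \cite[Theorem~23.8]{r}, and its converse rests on a theorem of Mirkil~\cite{Mirkil}.

Some questions are left open. We have no intrinsic description of m-nearly convex sets in infinite dimensions, and we do not claim that they form the largest class with this calculus. Unlike \cite{LMN,LMNW}, we do not treat general locally convex spaces.

Section~2 collects the known results that we need. Section~3 introduces m-nearly convex sets and identifies the main examples. Section~4 deals with sums, intersections, and compositions, and Section~5 with their generalized differentiation.

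All spaces are real Banach spaces, and all linear operators are bounded. We write $\overline\Omega$, $\co\Omega$, and $\aff\Omega$ for the closure, the convex hull, and the affine hull of a set $\Omega$. Its distance function is $d(\cdot;\Omega)$, and its support function is $\sigma_\Omega(x^*)=\sup_{x\in\Omega}\la x^*,x\ra$. The closed ball with center $x$ and radius $r$ is $\B(x;r)$, and $V^\perp$ is the annihilator of a subspace $V$.

\section{Preliminaries}

This section fixes the terminology on generalized interiors and states two tools from convex analysis and monotone operator theory. More background can be found in~\cite{Z}.

For a nonempty set $\Omega\subset X$, let $\cone\Omega=\bigcup_{t>0}t\co\Omega$. The \emph{relative interior} $\ri\Omega$ is the interior of $\Omega$ in its closed affine hull. We also use the \emph{strong relative interior} of $\co\Omega$, written
\[
\sri\Omega=\big\{a\in X\;\big|\;\cone(\Omega-a)\text{ is a closed linear subspace}\big\}.
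\]
Clearly $\ri\Omega\subset\sri\Omega$. If $\cone(\Omega-a)$ is a linear subspace, then $a\in\co\Omega$ and this subspace is $\aff\Omega-a$. Condition~\eqref{QC} reads $0\in\sri(\dom F_1-\dom F_2)$. For nonempty nearly convex sets $\Omega_1,\Omega_2\subset\R^n$ we have
\[
\sri(\Omega_1-\Omega_2)=\ri(\co\Omega_1-\co\Omega_2)=\ri\Omega_1-\ri\Omega_2,
\]
which explains why \eqref{QC} and \eqref{oldQC} agree in the setting of~\cite{NTY}.

The \emph{quasi-relative interior} $\qri C$ of a convex set $C$ consists of the points $a\in C$ such that every $x^*\in X^*$ attaining its maximum over $C$ at $a$ is constant on $C$; see~\cite{BL}. By separation, $\qri C=\ri C$ whenever $\ri C\ne\emptyset$.

Following Lifshits~\cite{Lif}, we call $C$ \emph{ideally convex} if $\sum_{j=1}^\infty\lambda_jx_j\in C$ for every bounded sequence $\{x_j\}\subset C$ and all $\lambda_j\ge0$ with $\sum_{j=1}^\infty\lambda_j=1$. Closed convex sets, open convex sets, and all convex subsets of $\R^n$ are ideally convex, and the property is stable under intersections; see \cite[Section~1.2]{Z}.

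Let $\G(Z)$ be the family of proper, norm lower semicontinuous, convex functions $h\colon Z\times Z^*\to(-\infty,\infty]$ such that $h$ and its Fenchel conjugate satisfy
\[
h(z,z^*)\ge\la z^*,z\ra\quad\text{and}\quad h^*(z^*,z^{**})\ge\la z^{**},z^*\ra
\]
for all $z\in Z$, $z^*\in Z^*$, and $z^{**}\in Z^{**}$. In nonreflexive spaces this family was studied by Marques Alves and Svaiter~\cite{MS}. For $h\in\G(Z)$, put
\begin{align*}
T_h(z)&=\big\{z^*\in Z^*\;\big|\;h(z,z^*)=\la z^*,z\ra\big\},\quad z\in Z,\\
D_h&=\big\{z\in Z\;\big|\;h(z,z^*)<\infty\text{ for some }z^*\in Z^*\big\}.
\end{align*}

\begin{Theorem}\label{thm:VZ}{\rm (See \cite[Corollary~7, Theorems~8 and~16, Remarks~2 and~5]{VZ})}
\begin{enumerate}
\item If $h\in\G(Z)$, then $T_h$ is maximally monotone and $\dom T_h\subset D_h\subset\overline{\dom T_h}$.
\item If $\ph$ is a proper lower semicontinuous convex function on $Z$, then $h(z,z^*)=\ph(z)+\ph^*(z^*)$ belongs to $\G(Z)$, with $T_h=\partial\ph$ and $D_h=\dom\ph$. If $Z$ is reflexive, every maximally monotone operator on $Z$ equals $T_h$ for some $h\in\G(Z)$.
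\item Let $h\in\G(Z)$, $g\in\G(Y)$, and let $A\colon Z\to Y$ be a linear operator with $0\in\sri(D_g-A(D_h))$. Then the lower semicontinuous hull $k$ of the function
\[
(z,z^*)\mapsto\inf_{y^*\in Y^*}\big\{h(z,z^*-A^*y^*)+g(Az,y^*)\big\}
\]
belongs to $\G(Z)$, and $T_k=T_h+A^*T_gA$.
\end{enumerate}
\end{Theorem}

The second tool is a standard duality result; compare \cite[Section~2.7]{Z}. We include a proof of the form that we use.

\begin{Lemma}\label{lem:RU}
Let $H=R(E)$, where $E$ is a nonempty closed convex subset of a Banach space $W$ and $R\colon W\to X$ is a linear operator. Let $L\colon X\to Y$ be a linear operator and $b\in\sri L(H)$. Then $b\in\ri L(H)$, and for every $x^*\in X^*$ there is $y^*\in Y^*$ such that
\begin{equation}\label{RUineq}
\sigma_H(x^*-L^*y^*)+\la y^*,b\ra\le\sigma_{H\cap L^{-1}(b)}(x^*).
\end{equation}
\end{Lemma}
{\bf Proof.} The convex set $L(H)-b$ contains $0$ and is absorbing in the Banach space $V=\cone(L(H)-b)$. It is the range of the mapping $w\mapsto LRw-b$, $w\in E$, whose graph is closed and convex in $W\times V$. By the Robinson--Ursescu open mapping theorem, there is a bounded set $H_0\subset H$ such that $U=L(H_0)-b$ is a neighborhood of $0$ in $V$. In particular, $b\in\ri L(H)$.

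Let $\alpha$ be the right-hand side of~\eqref{RUineq}. Then $\alpha>-\infty$, and we may assume that $\alpha<\infty$. The convex set
\[
S=\big\{(Lx-b,t)\;\big|\;x\in H,\ t\le\la x^*,x\ra\big\}\subset V\times\R
\]
contains $U\times(-\infty,\beta]$, where $\beta=\inf_{x\in H_0}\la x^*,x\ra\in\R$. So $S$ has interior points, and $(0,\alpha)$ is not one of them. Hence there is a nonzero pair $(v^*,\gamma)\in V^*\times\R$ with
\[
\gamma t-\la v^*,v\ra\le\gamma\alpha\quad\text{for all }(v,t)\in S.
\]
Letting $t\to-\infty$ gives $\gamma\ge0$. If $\gamma=0$, then $v^*\geq0$ on $U$ and so $v^*=0$, which is impossible. Thus $\gamma>0$, and any continuous linear extension $y^*$ of $v^*/\gamma$ satisfies~\eqref{RUineq}. \h

\section{m-Nearly Convex Sets and Set-Valued Mappings}

In this section, we define the class of sets used throughout the paper and study their affine slices. We then show that the class contains the sets mentioned in the introduction, and we compute relative interiors of graphs.

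\begin{Definition}\label{def}{\rm
A set $\Omega\subset X$ is \emph{m-nearly convex} if there are a Banach space $Z$, a linear operator $P\colon Z\to X$, and a function $h\in\G(Z)$ such that
\begin{equation}\label{sandwich}
P(\dom T_h)\subset\Omega\subset P(D_h).
\end{equation}
A mapping $F\colon X\tto Y$ is \emph{m-nearly convex} if its graph is. A proper function $f\colon X\to(-\infty,\infty]$ is \emph{m-nearly convex} if its epigraph is.}
\end{Definition}

The set $H=P(D_h)$ is a linear image of the closed convex set $\epi h$, so Lemma~\ref{lem:RU} applies to it. Theorem~\ref{thm:VZ}(a) gives
\begin{equation}\label{hull}
\Omega\subset H\subset\overline\Omega.
\end{equation}
In particular, an m-nearly convex set is nonempty and has convex closure.

\begin{Proposition}\label{prop:basic} The following assertions hold:
\begin{enumerate}
\item Linear images and finite products of m-nearly convex sets are m-nearly convex. In particular, so are the domain and the range of an m-nearly convex mapping.
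\item If $\ph$ is proper, lower semicontinuous, and convex, then every set $\Omega$ with $\dom\partial\ph\subset\Omega\subset\dom\ph$ is m-nearly convex.
\item The domain and the range of a maximally monotone operator on a reflexive space are m-nearly convex.
\end{enumerate}
\end{Proposition}
{\bf Proof.} For the image under $A$, replace $P$ by $AP$ in~\eqref{sandwich}. For a product, use $P_1\times P_2$ and
\[
h\big((z_1,z_2),(z_1^*,z_2^*)\big)=h_1(z_1,z_1^*)+h_2(z_2,z_2^*).
\]
The conjugate of this function splits in the same way, so $h\in\G(Z_1\times Z_2)$. Moreover, $\dom T_h=\dom T_{h_1}\times\dom T_{h_2}$ and $D_h=D_{h_1}\times D_{h_2}$. Assertions (b) and (c) follow from Theorem~\ref{thm:VZ}(b), since the range of an operator is the domain of its inverse. \h

All of our calculus rules will be derived from the next theorem.

\begin{Theorem}\label{thm:slice}
Let $\Omega$ satisfy~\eqref{sandwich}, let $H=P(D_h)$, and let $L\colon X\to Y$ be a linear operator. Then $\sri L(\Omega)\subset\sri L(H)$. For every $b\in\sri L(H)$, the set $\Theta=\Omega\cap L^{-1}(b)$ is m-nearly convex, $\overline\Theta=\overline\Omega\cap L^{-1}(b)$, and
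\begin{equation}\label{slice}
\sigma_\Theta(x^*)=\min_{y^*\in Y^*}\big\{\sigma_\Omega(x^*-L^*y^*)+\la y^*,b\ra\big\}\quad\text{for all }x^*\in X^*.
\end{equation}
\end{Theorem}
{\bf Proof.} If $V=\cone(L(\Omega)-b)$ is a closed subspace, then $L(\Omega)-b\subset L(H)-b\subset V$ by~\eqref{hull}. Hence $\cone(L(H)-b)=V$, which proves the first assertion.

Now fix $b\in\sri L(H)$ and put $A=LP$. Let $g(y,y^*)=\la y^*,b\ra$ if $y=b$, and $g(y,y^*)=\infty$ otherwise. Theorem~\ref{thm:VZ}(b), applied to the indicator function of $\{b\}$, shows that $g\in\G(Y)$ and $\dom T_g=D_g=\{b\}$. Since $D_g-A(D_h)=b-L(H)$, Theorem~\ref{thm:VZ}(c) provides $k\in\G(Z)$ with
\[
\dom T_k=\dom T_h\cap A^{-1}(b).
\]
Taking $y^*=0$ in the definition of $k$ shows that $k(z,z^*)\le h(z,z^*)$ when $Az=b$. Therefore
\[
P(\dom T_k)\subset\Theta\subset H\cap L^{-1}(b)=P\big(D_h\cap A^{-1}(b)\big)\subset P(D_k).
\]
Thus $\Theta$ is m-nearly convex. By \eqref{hull} for $\Theta$ and for $\Omega$, we also obtain $\sigma_\Theta=\sigma_{H\cap L^{-1}(b)}$ and $\sigma_\Omega=\sigma_H$.

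For all $x^*\in X^*$ and $y^*\in Y^*$ we have
\[
\sigma_\Theta(x^*)\le\sigma_{\overline\Omega\cap L^{-1}(b)}(x^*)\le\sigma_\Omega(x^*-L^*y^*)+\la y^*,b\ra.
\]
Given $x^*$, Lemma~\ref{lem:RU} supplies $y^*$ for which the last term does not exceed the first. This proves~\eqref{slice}. It also shows that the closed convex sets $\overline\Theta$ and $\overline\Omega\cap L^{-1}(b)$ have the same support function, so they coincide. \h

For domains of the operators $T_h$, the first assertion below is contained in \cite[Theorem~16]{VZ}.

\begin{Corollary}\label{cor:ri}
If $\Omega\subset X$ is m-nearly convex, then $\ri\Omega=\sri\Omega$. If in addition $X=\R^n$, then $\Omega$ is nearly convex.
\end{Corollary}
{\bf Proof.} Apply Theorem~\ref{thm:slice} and Lemma~\ref{lem:RU} with $L$ the identity. Since m-nearly convex sets are nonempty, we get $\sri\Omega\subset\sri H=\ri H\subset\Omega$. The set $\ri H$ is open in the common closed affine hull of $H$ and $\Omega$, so $\ri H\subset\ri\Omega\subset\sri\Omega$. In $\R^n$, the convex set $\ri H$ is dense in $H$ and hence in $\Omega$. \h

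We next show that Definition~\ref{def} covers many sets that have no visible connection with monotone operators. The first step is an exact penalty argument.

\begin{Lemma}\label{lem:pen}
Let $W_1\subset W_2\subset\cdots$ be nonempty closed convex subsets of $Z$. Then
\begin{equation}\label{phi}
\ph(z)=\sum_{k=1}^\infty4^k\,d(z;W_k),\quad z\in Z,
\end{equation}
is a proper lower semicontinuous convex function, and $\dom\partial\ph\subset\bigcup_{k=1}^\infty W_k$.
\end{Lemma}
{\bf Proof.} The terms of the series are nonnegative, continuous, convex, and zero on $W_1$. This gives the first assertion. Let $z^*\in\partial\ph(z)$, and suppose that $\rho=d(z;W_k)>0$ for some $k$. Choose $w\in W_k$ with $\|w-z\|\le2\rho$. Then $d(w;W_j)=0$ for $j\ge k$, while $d(w;W_j)\le d(z;W_j)+2\rho$ for $j<k$. Hence
\[
-2\rho\|z^*\|\le\ph(w)-\ph(z)\le2\rho\sum_{j=1}^{k-1}4^j-4^k\rho\le-\frac{4^k\rho}{3},
\]
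and so $4^k\le6\|z^*\|$. Consequently, $z\in W_k$ as soon as $4^k>6\|z^*\|$. \h

\begin{Theorem}\label{thm:rep}
Let $C_1\subset C_2\subset\cdots$ be nonempty bounded ideally convex subsets of $X$. Then there are a Banach space $Z$, a linear operator $P\colon Z\to X$, and a proper lower semicontinuous convex function $\ph$ on $Z$ such that
\begin{equation}\label{rep}
P(\dom\partial\ph)\subset\bigcup_{k=1}^\infty C_k\quad\text{and}\quad\bigcup_{k=1}^\infty\overline{C_k}\subset P(\dom\ph).
\end{equation}
Consequently, every set $\Omega$ with $\bigcup_kC_k\subset\Omega\subset\bigcup_k\overline{C_k}$ is m-nearly convex.
\end{Theorem}
{\bf Proof.} The idea is to pass to a larger space in which the closed convex hull of a net of $C_k$ projects into $C_k$ itself, and not merely into $\overline{C_k}$.\\[1ex]
{\bf Step 1.} \emph{The space and the operator.} Let ${\rm Lip}_0(X)$ be the Banach space of Lipschitz functions $X\to\R$ vanishing at $0$, normed by the Lipschitz constant. Let $e(x)\in{\rm Lip}_0(X)^*$ be evaluation at $x$, so that
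\begin{equation}\label{eLip}
\|e(x)-e(x')\|\le\|x-x'\|\quad\text{for all }x,x'\in X.
\end{equation}
Let $Z$ be the closed linear span of $e(X)$, that is, the Lipschitz-free space over $X$. The unit ball of $X^*$ lies in the unit ball of ${\rm Lip}_0(X)$. Hence $\|\sum_jt_jx_j\|\le\|\sum_jt_je(x_j)\|$ for all finite sums, and there is a linear operator $P\colon Z\to X$ with $Pe(x)=x$ for all $x\in X$.\\[1ex]
{\bf Step 2.} \emph{The nets.} Put $N_0=\emptyset$. By Zorn's lemma, choose successively a maximal set $N_k$ such that $N_{k-1}\subset N_k\subset C_k$ and any two distinct points of $N_k$ are at distance at least $8^{-k}$. By maximality, $d(x;N_k)\le8^{-k}$ for all $x\in\overline{C_k}$. Let $W_k$ be the closed convex hull of $e(N_k)$ in $Z$. These sets increase with $k$, and \eqref{eLip} gives
\begin{equation}\label{net}
d(e(x);W_k)\le8^{-k}\quad\text{for all }x\in\overline{C_k}.
\end{equation}
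{\bf Step 3.} \emph{The inclusion $P(W_k)\subset C_k$.} Let $\lambda$ and $\mu$ be finitely supported probability vectors indexed by $N_k$. The function $x\mapsto\frac128^{-k}\,{\rm sign}(\lambda_x-\mu_x)$ is $1$-Lipschitz on $N_k$. By McShane's theorem it has a $1$-Lipschitz extension $\psi\colon X\to\R$. Testing against $\psi-\psi(0)$ and using $\sum_x(\lambda_x-\mu_x)=0$, we obtain
\begin{equation}\label{l1}
\Big\|\sum_{x\in N_k}(\lambda_x-\mu_x)e(x)\Big\|\ge\frac{8^{-k}}2\sum_{x\in N_k}|\lambda_x-\mu_x|.
\end{equation}
Any $z\in W_k$ is the limit of a sequence $\sum_x\lambda^n_xe(x)$ with finitely supported probability vectors $\lambda^n$. By~\eqref{l1}, the sequence $\{\lambda^n\}$ is Cauchy in $\ell^1(N_k)$. Its limit $\lambda$ is a probability vector with countable support. Since $C_k$ is bounded and ideally convex,
\[
Pz=\lim_{n\to\infty}\sum_{x\in N_k}\lambda_x^n\,x=\sum_{x\in N_k}\lambda_x\,x\in C_k.
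\]
{\bf Step 4.} \emph{The function.} Define $\ph$ by~\eqref{phi}. Lemma~\ref{lem:pen} and Step~3 give the first inclusion in~\eqref{rep}. If $x\in\overline{C_j}$, then \eqref{net} yields $4^kd(e(x);W_k)\le2^{-k}$ for all $k\ge j$. Thus $e(x)\in\dom\ph$, and $x=Pe(x)$ gives the second inclusion. The last assertion follows from Theorem~\ref{thm:VZ}(b). \h

\begin{Corollary}\label{cor:classes}
A set $\Omega\subset X$ is m-nearly convex in each of the following cases:
\begin{enumerate}
\item $C\subset\Omega\subset\overline C$ for a nonempty ideally convex set $C$.
\item $\overline\Omega$ is convex and $\emptyset\ne\qri\overline\Omega\subset\Omega$.
\item $\Omega$ is int-nearly convex.
\end{enumerate}
A subset of $\R^n$ is m-nearly convex if and only if it is nonempty and nearly convex.
\end{Corollary}
{\bf Proof.} (a) Fix $c\in C$ and apply Theorem~\ref{thm:rep} to $C_k=C\cap\B(c;k)$. Here $\bigcup_kC_k=C$ and $\bigcup_k\overline{C_k}=\overline C$.

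(b) Put $C=\qri\overline\Omega$. By the definition of the quasi-relative interior, $tC+(1-t)\overline\Omega\subset C$ for $0<t\le1$. So $C$ is dense in $\overline\Omega$. If $\{x_j\}\subset C$ is bounded and $\{\lambda_j\}$ is a probability vector with $\lambda_i>0$, then $\sum_j\lambda_jx_j\in\lambda_ix_i+(1-\lambda_i)\overline\Omega\subset C$. Thus (a) applies.

(c) A convex set with nonempty interior lies in the closure of its interior, and that interior is ideally convex. So (a) applies again.

The last assertion follows from (a) and Corollary~\ref{cor:ri}. \h

The sets in Theorem~\ref{thm:rep} have dense convex subsets. The example below shows that an m-nearly convex set need not have one.

\begin{Example}\label{ex:lines}{\rm
On $X=\ell^2$, consider the function
\[
\ph(x)=\sum_{k=1}^\infty\max\big\{x_k,\;2^{1-k}\|x\|^2-x_k\big\}=\|x\|^2+\sum_{k=1}^\infty\big|x_k-2^{-k}\|x\|^2\big|.
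\]
The terms of the first series are nonnegative, continuous, and convex. So $\ph$ is lower semicontinuous and convex, with $\dom\ph=\ell^1$. Hence $\Omega=\dom\partial\ph$ is m-nearly convex and dense in $\ell^2$.

Let $x^*\in\partial\ph(x)$ and suppose that $r_k=x_k-2^{-k}\|x\|^2\ne0$. For $0<t<|r_k|$, let $x'$ be obtained from $x$ by subtracting $t\,{\rm sign}(r_k)$ from the $k$th coordinate. The number $\Delta=\|x'\|^2-\|x\|^2$ satisfies $|\Delta|\le2t|x_k|+t^2$, and the second formula for $\ph$ gives
\[
-t|x_k^*|\le\ph(x')-\ph(x)\le-t+2|\Delta|\le-t+4t|x_k|+2t^2.
\]
Dividing by $t$ and letting $t\to0^+$, we get $|x_k^*|+4|x_k|\ge1$. This holds for only finitely many $k$. Therefore each $x\in\Omega$ satisfies $2^kx_k=\|x\|^2$ for all large $k$. If $x$, $y$, and $(1-s)x+sy$ lie in $\Omega$ with $0<s<1$, it follows that
\[
\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2,
\]
whence $x=y$. Thus $\Omega$ contains no three distinct collinear points.}
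\end{Example}

We close this section by extending \cite[Theorems~3.6 and~3.9]{NTY}. The closedness assumption in the last statement is automatic in finite dimensions.

\begin{Theorem}\label{thm:graph}
Let $F\colon X\tto Y$ be m-nearly convex. Then $F(\ox)$ is m-nearly convex for every $\ox\in\ri(\dom F)$. If $\aff(\dom F)$ is closed, then
\begin{equation}\label{rigph}
\ri(\gph F)=\big\{(\ox,\oy)\;\big|\;\ox\in\ri(\dom F),\ \oy\in\ri F(\ox)\big\}.
\end{equation}
\end{Theorem}
{\bf Proof.} Let $L(x,y)=x$. For $\ox\in\ri(\dom F)$, Theorem~\ref{thm:slice} applies to $\gph F\cap L^{-1}(\ox)=\{\ox\}\times F(\ox)$. Projecting onto $Y$ proves the first assertion.

For $(\ox,\oy)\in\gph F$, put
\[
K=\cone\big(\gph F-(\ox,\oy)\big),\quad V=\cone(\dom F-\ox),\quad U=\cone(F(\ox)-\oy).
\]
Then $L(K)=V$ and $\{0\}\times U\subset K$.

Suppose that $(\ox,\oy)\in\ri(\gph F)$. Then $V=L(K)$ is a subspace, so it equals $\aff(\dom F)-\ox$ and is closed. By Corollary~\ref{cor:ri}, $\ox\in\ri(\dom F)$. Also $\oy\in\ri F(\ox)$, because $\{\ox\}\times\overline{\aff F(\ox)}\subset\overline{\aff(\gph F)}$.

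Conversely, suppose that $\ox\in\ri(\dom F)$ and $\oy\in\ri F(\ox)$, so that $V$ and $U$ are closed subspaces. Each $y^*\in U^\perp$ is constant on $F(\ox)$. Applying \eqref{slice} to the functionals $(0,\pm y^*)$, we find $x^*_+,x^*_-\in X^*$ such that $(x_+^*,y^*)$ and $(x_-^*,-y^*)$ are nonpositive on $K$. Then $x_+^*+x_-^*$ is nonpositive on the subspace $V$, and hence zero there. It follows that $(x_+^*,y^*)$ vanishes on $K$.

Now let $(\xi,\eta)$ belong to the closed linear span of $K$. Then $\xi\in V$, so $(\xi,\eta')\in K$ for some $\eta'$. By the preceding paragraph, $\la y^*,\eta-\eta'\ra=0$ for all $y^*\in U^\perp$. Thus $\eta-\eta'\in U$ and $(\xi,\eta)\in K+K\subset K$. So $K$ is a closed subspace, and $(\ox,\oy)\in\ri(\gph F)$ by Corollary~\ref{cor:ri}. \h

\section{Preservation of m-Near Convexity under Sums and Compositions}

Here we show that the usual operations on set-valued mappings do not lead out of the class. Each result comes with a formula for support functions or closures, and the former will be used in Section~5. We begin with the extension of \cite[Theorem~4.2]{NTY}.

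\begin{Theorem}\label{thm:sum}
Let $F_1,F_2\colon X\tto Y$ be m-nearly convex mappings satisfying~\eqref{QC}. Then $F_1+F_2$ is m-nearly convex, and for all $(x^*,y^*)\in X^*\times Y^*$,
\begin{equation}\label{sumsupp}
\sigma_{\gph(F_1+F_2)}(x^*,y^*)=\min_{x_1^*+x_2^*=x^*}\big\{\sigma_{\gph F_1}(x_1^*,y^*)+\sigma_{\gph F_2}(x_2^*,y^*)\big\}.
\end{equation}
If each $\gph F_i$ lies between an ideally convex set and its closure, then $\gph(F_1+F_2)$ lies between a convex set and its closure.
\end{Theorem}
{\bf Proof.} The set $\Omega=\gph F_1\times\gph F_2$ is m-nearly convex. Define
\[
L(x_1,y_1,x_2,y_2)=x_1-x_2,\qquad A(x_1,y_1,x_2,y_2)=(x_1,y_1+y_2).
\]
Then \eqref{QC} says that $0\in\sri L(\Omega)$, and $\gph(F_1+F_2)=A(\Theta)$ with $\Theta=\Omega\cap L^{-1}(0)$. This graph is m-nearly convex by Theorem~\ref{thm:slice} and Proposition~\ref{prop:basic}(a). By~\eqref{slice},
\[
\sigma_{A(\Theta)}(x^*,y^*)=\sigma_\Theta(x^*,y^*,0,y^*)=\min_{u^*\in X^*}\sigma_\Omega(x^*-u^*,y^*,u^*,y^*),
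\]
which is~\eqref{sumsupp}.

Under the additional assumption, taking a product gives an ideally convex set $C$ with $C\subset\Omega\subset\overline C$. As in the proof of Corollary~\ref{cor:classes}(a), Theorem~\ref{thm:rep} provides a single pair $(P,h)$ for which both $C$ and $\Omega$ satisfy~\eqref{sandwich}. With $H=P(D_h)$ we have $0\in\sri L(\Omega)\subset\sri L(H)$. So Theorem~\ref{thm:slice} applies to $C$ as well and gives
\[
C\cap L^{-1}(0)\subset\Theta\subset\overline C\cap L^{-1}(0)=\overline{C\cap L^{-1}(0)}.
\]
Hence $A(C\cap L^{-1}(0))$ is a dense convex subset of $\gph(F_1+F_2)$. \h

For a proper function $f$, let $E_f(x)=\{\lambda\in\R\mid f(x)\le\lambda\}$. Then $\gph E_f=\epi f$ and $\dom E_f=\dom f$.

\begin{Corollary}\label{cor:sets} The following assertions hold:
\begin{enumerate}
\item If $\Omega_1,\Omega_2\subset X$ are m-nearly convex and $0\in\sri(\Omega_1-\Omega_2)$, then $\Omega_1\cap\Omega_2$ is m-nearly convex and $\overline{\Omega_1\cap\Omega_2}=\overline{\Omega_1}\cap\overline{\Omega_2}$.
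\item If $f_1,f_2$ are proper m-nearly convex functions and $0\in\sri(\dom f_1-\dom f_2)$, then $f_1+f_2$ is proper and m-nearly convex.
\end{enumerate}
\end{Corollary}
{\bf Proof.} For (a), apply Theorem~\ref{thm:slice} to $\Omega_1\times\Omega_2$ with $L(x_1,x_2)=x_1-x_2$ and $b=0$, and identify $L^{-1}(0)$ with $X$. For (b), apply Theorem~\ref{thm:sum} to $E_{f_1}+E_{f_2}=E_{f_1+f_2}$. \h

The first example below is out of reach of results that assume interior points. The second one shows that m-near convexity cannot be replaced by near convexity or by quasi-near convexity.

\begin{Example}{\rm
In $X=L^2(0,1)$, let $C$ be the set of functions that are positive almost everywhere. It is ideally convex, and $\overline C$ is the nonnegative cone. Take any set $\Omega_1$ between $C$ and $\overline C$, and put $\Omega_2=S(\Omega_1)$, where $S$ is a linear operator on $X$ with $\|S-I\|<1$. Both sets are m-nearly convex and have empty relative interior.

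Write $w^+$ and $w^-$ for the positive and negative parts of $w$. For each $x\in X$, the contraction $w\mapsto x+(S-I)w^-$ has a fixed point $w$, and then $x=w^+-Sw^-$. So $\overline C-S(\overline C)=X$. Since $1+\overline C\subset\Omega_1$, we obtain $\Omega_1-\Omega_2=X$, and Corollary~\ref{cor:sets}(a) applies.}
\end{Example}

\begin{Example}\label{ex:fail}{\rm
Let $X$ be infinite-dimensional and let $E$ be a dense proper linear subspace of $X$. Choose $a\notin E$ and $a^*\in X^*$ with $\la a^*,a\ra=1$, and put
\[
\Omega_1=E\cup\{x\in X\mid\la a^*,x\ra\ge1\},\qquad\Omega_2=\R a.
\]
Then $E\subset\Omega_1\subset\overline E$, $\qri E=E$, and $\Omega_1-\Omega_2=X$. Nevertheless,
\[
\Omega_1\cap\Omega_2=\{0\}\cup\{ta\mid t\ge1\}
\]
is closed and nonconvex. The normal cone intersection rule \eqref{ncir} below fails too: $-a^*$ is normal to $\Omega_1\cap\Omega_2$ at $0$, while $N(0;\Omega_1)+N(0;\Omega_2)=(\R a)^\perp$.

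If $X$ is separable, $E$ can be taken to be an increasing union of finite-dimensional closed balls $C_k$. Hence $\bigcup_k\overline{C_k}$ cannot be replaced by $\overline{\bigcup_kC_k}$ in Theorem~\ref{thm:rep}.}
\end{Example}

When one of the graphs is itself ideally convex, a one-sided condition is enough.

\begin{Corollary}\label{cor:oneside}
Let $F_1\colon X\tto Y$ be m-nearly convex, let $F_2\colon X\tto Y$ have an ideally convex graph, and suppose that
\begin{equation}\label{QC1}
\ri(\dom F_1)\cap\dom F_2\ne\emptyset.
\end{equation}
Put $M=\aff(\dom F_1)$ and define $G$ by $\gph G=\gph F_2\cap(M\times Y)$. Then $G$ is m-nearly convex, the pair $F_1,G$ satisfies~\eqref{QC}, and $F_1+F_2=F_1+G$ is m-nearly convex.
\end{Corollary}
{\bf Proof.} Take $x_0$ in the intersection~\eqref{QC1}. Then $V=M-x_0=\cone(\dom F_1-x_0)$ is a closed subspace. So $\gph G$ is nonempty and ideally convex, hence m-nearly convex by Corollary~\ref{cor:classes}(a). The inclusions
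\[
\dom F_1-x_0\subset\dom F_1-\dom G\subset V
\]
give $\cone(\dom F_1-\dom G)=V$. Since $F_2$ and $G$ agree on $\dom F_1$, it remains to apply Theorem~\ref{thm:sum}. \h

Our next theorem extends \cite[Theorem~4.6]{NTY} on compositions.

\begin{Theorem}\label{thm:comp}
Let $F\colon X\tto Y$ and $G\colon Y\tto W$ be m-nearly convex mappings with
\begin{equation}\label{QCC}
0\in\sri(\rge F-\dom G).
\end{equation}
Then $G\circ F$ is m-nearly convex, and for all $(x^*,w^*)\in X^*\times W^*$,
\begin{equation}\label{compsupp}
\sigma_{\gph(G\circ F)}(x^*,w^*)=\min_{y^*\in Y^*}\big\{\sigma_{\gph F}(x^*,-y^*)+\sigma_{\gph G}(y^*,w^*)\big\}.
\end{equation}
\end{Theorem}
{\bf Proof.} Let $\Omega=\gph F\times\gph G$ and $L(x,y_1,y_2,w)=y_1-y_2$. Then $0\in\sri L(\Omega)$, and $\gph(G\circ F)$ is the image of $\Omega\cap L^{-1}(0)$ under $(x,y_1,y_2,w)\mapsto(x,w)$. The first assertion follows from Theorem~\ref{thm:slice} and Proposition~\ref{prop:basic}(a). Formula \eqref{compsupp} is \eqref{slice} evaluated at $(x^*,0,0,w^*)$. \h

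\section{Generalized Differentiation under m-Near Convexity}

In this section, we derive the calculus rules for coderivatives, normal cones, and subdifferentials. We then determine for which subsets of $\R^n$ the one-sided qualification condition suffices.

We use the same constructions as~\cite{NTY}. The \emph{normal cone} to $\Omega\subset X$ at $\ox\in\Omega$ is
\[
N(\ox;\Omega)=\big\{x^*\in X^*\;\big|\;\la x^*,x-\ox\ra\le0\text{ for all }x\in\Omega\big\}.
\]
Thus for every $x^*\in X^*$,
\begin{equation}\label{gap}
\sigma_\Omega(x^*)\ge\la x^*,\ox\ra,\ \text{ with equality if and only if }x^*\in N(\ox;\Omega).
\end{equation}
The \emph{coderivative} of $F\colon X\tto Y$ at $(\ox,\oy)\in\gph F$ is given by
\[
D^*F(\ox,\oy)(y^*)=\big\{x^*\in X^*\;\big|\;(x^*,-y^*)\in N((\ox,\oy);\gph F)\big\},\quad y^*\in Y^*.
\]
For a proper function $f$ and $\ox\in\dom f$, the subdifferential of convex analysis satisfies $\partial f(\ox)=D^*E_f(\ox,f(\ox))(1)$.

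We call a nonempty set $\Theta\subset X$ \emph{locally polyhedral} if it is ideally convex and, for each $\ox\in\Theta$, there are finitely many functionals $\ell_1,\dots,\ell_m\in X^*$ with
\[
\cone(\Theta-\ox)=\{x\in X\mid\la\ell_j,x\ra\le0\text{ for }j=1,\dots,m\}.
\]
Every nonempty intersection of finitely many closed half-spaces is locally polyhedral.

The following theorem completes our main result. In finite dimensions, case (a) is \cite[Theorem~5.2]{NTY}.

\begin{Theorem}\label{thm:CSR}
Let $F_1,F_2\colon X\tto Y$ be m-nearly convex mappings. Suppose that one of the following conditions holds:
\begin{enumerate}
\item $0\in\sri(\dom F_1-\dom F_2)$.
\item $\gph F_2$ is locally polyhedral and $\ri(\dom F_1)\cap\dom F_2\ne\emptyset$.
\end{enumerate}
Then $F_1+F_2$ is m-nearly convex, and
\[
D^*(F_1+F_2)(\ox,\oy_1+\oy_2)(y^*)=D^*F_1(\ox,\oy_1)(y^*)+D^*F_2(\ox,\oy_2)(y^*)
\]
whenever $\oy_1\in F_1(\ox)$, $\oy_2\in F_2(\ox)$, and $y^*\in Y^*$.
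\end{Theorem}
{\bf Proof.} The first assertion was proved in Theorem~\ref{thm:sum} and Corollary~\ref{cor:oneside}.

Assume (a). By \eqref{gap} and~\eqref{sumsupp}, a functional $x^*$ belongs to the left-hand side if and only if $x^*=x_1^*+x_2^*$ for some $x_1^*,x_2^*$ with
\[
\sum_{i=1}^2\Big[\sigma_{\gph F_i}(x_i^*,-y^*)-\la x_i^*,\ox\ra+\la y^*,\oy_i\ra\Big]\le0.
\]
By \eqref{gap}, each bracket is nonnegative and vanishes exactly when $x_i^*\in D^*F_i(\ox,\oy_i)(y^*)$. This proves the rule.

Assume (b). Let $M$ and $G$ be as in Corollary~\ref{cor:oneside}, and let $V=M-\ox$. Case (a), applied to $F_1$ and $G$, gives
\begin{equation}\label{viaG}
D^*(F_1+F_2)(\ox,\oy_1+\oy_2)(y^*)=D^*F_1(\ox,\oy_1)(y^*)+D^*G(\ox,\oy_2)(y^*).
\end{equation}
Let $\ell_1,\dots,\ell_m\in X^*\times Y^*$ define the cone $K=\cone(\gph F_2-(\ox,\oy_2))$, and take $x^*\in D^*G(\ox,\oy_2)(y^*)$. Since $\gph F_2$ is convex,
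\[
\cone\big(\gph G-(\ox,\oy_2)\big)=K\cap(V\times Y),
\]
and $(x^*,-y^*)$ is nonpositive on this cone. The Farkas lemma in the vector space $V\times Y$ provides $t_1,\dots,t_m\ge0$ such that $(x^*,-y^*)-\sum_jt_j\ell_j$ vanishes on $V\times Y$. This difference has the form $(u^*,0)$ with $u^*\in V^\perp$. Hence $(x^*-u^*,-y^*)=\sum_jt_j\ell_j$ is nonpositive on $K$, which means that $x^*-u^*\in D^*F_2(\ox,\oy_2)(y^*)$. Together with $\gph G\subset\gph F_2$, this shows that
\[
D^*F_2(\ox,\oy_2)(y^*)\subset D^*G(\ox,\oy_2)(y^*)\subset D^*F_2(\ox,\oy_2)(y^*)+V^\perp.
\]
Since $\dom F_1\subset\ox+V$, adding $V^\perp$ does not change the set $D^*F_1(\ox,\oy_1)(y^*)$. So $G$ may be replaced by $F_2$ in~\eqref{viaG}. \h

The next two results extend \cite[Theorem~5.1]{NTY}, the two-function case of \cite[Corollary~5.5]{NTY}, and \cite[Theorem~5.6]{NTY}.

\begin{Corollary}\label{cor:normal} The following assertions hold:
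\begin{enumerate}
\item Let $\Omega_1,\Omega_2\subset X$ be m-nearly convex. Suppose that $0\in\sri(\Omega_1-\Omega_2)$, or that $\Omega_2$ is locally polyhedral and meets $\ri\Omega_1$. Then $\Omega_1\cap\Omega_2$ is m-nearly convex and
\begin{equation}\label{ncir}
N(\ox;\Omega_1\cap\Omega_2)=N(\ox;\Omega_1)+N(\ox;\Omega_2)\quad\text{for all }\ox\in\Omega_1\cap\Omega_2.
\end{equation}
\item Let $f_1,f_2$ be proper m-nearly convex functions on $X$. Suppose that $0\in\sri(\dom f_1-\dom f_2)$, or that $\epi f_2$ is locally polyhedral and $\dom f_2$ meets $\ri(\dom f_1)$. Then
\[
\partial(f_1+f_2)(\ox)=\partial f_1(\ox)+\partial f_2(\ox)\quad\text{for all }\ox\in\dom f_1\cap\dom f_2.
\]
\end{enumerate}
\end{Corollary}
{\bf Proof.} For (a), apply Theorem~\ref{thm:CSR} to the mappings $F_i\colon X\tto\R$ with $\gph F_i=\Omega_i\times\{0\}$. For (b), apply it to $F_i=E_{f_i}$ with $\oy_i=f_i(\ox)$ and $y^*=1$. \h

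\begin{Theorem}\label{thm:chain}
Let $F\colon X\tto Y$ and $G\colon Y\tto W$ be m-nearly convex mappings satisfying~\eqref{QCC}. Then
\[
D^*(G\circ F)(\ox,\ow)(w^*)=\big(D^*F(\ox,\oy)\circ D^*G(\oy,\ow)\big)(w^*)
\]
whenever $\oy\in F(\ox)$, $\ow\in G(\oy)$, and $w^*\in W^*$.
\end{Theorem}
{\bf Proof.} By \eqref{gap} and~\eqref{compsupp}, $x^*$ belongs to the left-hand side if and only if some $y^*\in Y^*$ satisfies
\begin{align*}
&\big[\sigma_{\gph F}(x^*,-y^*)-\la x^*,\ox\ra+\la y^*,\oy\ra\big]\\
&\qquad+\big[\sigma_{\gph G}(y^*,-w^*)-\la y^*,\oy\ra+\la w^*,\ow\ra\big]\le0.
\end{align*}
Both brackets are nonnegative. They both vanish exactly when $x^*\in D^*F(\ox,\oy)(y^*)$ and $y^*\in D^*G(\oy,\ow)(w^*)$. \h

The one-sided condition covers new cases even in finite dimensions. For instance, let $\Omega_1\subset\R^2\times\{0\}$ be nearly convex with $0\in\ri\Omega_1$, and let $\Omega_2=\{x\in\R^3\mid x_3\ge|x_1|\}$. Then Corollary~\ref{cor:normal}(a) applies, although $\ri\Omega_1\cap\ri\Omega_2=\emptyset$.

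We finish by showing that local polyhedrality cannot be weakened in this statement. The proof uses Mirkil's theorem~\cite{Mirkil}: a closed convex cone in $\R^n$ all of whose projections are closed is polyhedral.

\begin{Theorem}\label{thm:converse}
For a nonempty set $\Omega_2\subset\R^n$, the following properties are equivalent:
\begin{enumerate}
\item $\Omega_2$ is locally polyhedral.
\item For every nearly convex set $\Omega_1\subset\R^n$ with $(\ri\Omega_1)\cap\Omega_2\ne\emptyset$, the set $\Omega_1\cap\Omega_2$ is nearly convex and \eqref{ncir} holds.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Corollaries~\ref{cor:classes} and~\ref{cor:normal}(a) show that (a) implies (b).

Assume (b), and let $\Omega_1$ be the line through two distinct points of $\Omega_2$. A nearly convex subset of a line is convex, so $\Omega_2$ contains the segment between these points. Thus $\Omega_2$ is convex, and hence ideally convex.

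Fix $\ox\in\Omega_2$ and put $K=\cone(\Omega_2-\ox)$ and $Q=N(\ox;\Omega_2)$. For any subspace $V\subset\R^n$, formula \eqref{ncir} with $\Omega_1=\ox+V$ reads
\begin{equation}\label{proj}
Q+V^\perp=N\big(\ox;(\ox+V)\cap\Omega_2\big).
\end{equation}
The right-hand side is closed, so all projections of $Q$ are closed. By Mirkil's theorem $Q$ is polyhedral, and so is its polar cone $\overline K$.

It remains to show that $K$ is closed. Suppose that $v\in\overline K\setminus K$, so that $v\neq0$, and take $V=\R v$. No point $\ox+tv$ with $t>0$ lies in $\Omega_2$, so $v$ belongs to the right-hand side of~\eqref{proj}. Write $v=q+u$ with $q\in Q$ and $\la u,v\ra=0$. Since $v\in\overline K$, we get $\|v\|^2=\la q,v\ra\le0$, a contradiction. \h

\end{document}
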